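# A Threshold at 1/log n for the Improvement of Symmetric Incomplete Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a rational symmetric positive definite matrix of order $n$. Let $\varepsilon$ be the best contraction number, in the energy norm, that a symmetric incomplete factorization can reach when its entries are free but its pattern and ordering are fixed. A convex program finds, in polynomial time and up to any tolerance, a factorization with contraction number $O(\varepsilon+\varepsilon^2\log^2 n)$.

We prove matching lower bounds, assuming P ≠ NP. For $\varepsilon$ of order $(\log n)^{-\alpha}$ with rational $1<\alpha<2$, the bound is optimal among symmetric factorizations up to a constant factor. For every small $\delta>0$ there is a $C$ such that, even if $\varepsilon\le C/\log n$, no polynomial algorithm finds a symmetric factorization with contraction number below $1-\delta$. For independent factors $L$ and $U$ the same conclusion holds under the promise $\varepsilon\le\delta$. The hard matrices have at most five non-zero elements per row.

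**Key Words:** incomplete factorization, optimal preconditioner, triangular truncation, hardness of approximation.

**AMS(MOS) Subject Classifications:** 65F08, 65F10, 68Q17

**Contents**

1. Introduction
2. The Contraction Number
3. Improvement by Convex Minimization
4. Construction of the Matrices
5. Lower Bounds
6. Conclusion

## 1. Introduction

An incomplete factorization $LU$ of a sparse matrix $A$, as introduced in [2], defines the iteration

$$x_{k+1}=x_k+(LU)^{-1}(b-Ax_k).\tag{1.1}$$

WALTER [1] proposed to improve $L$ and $U$ by secant updates, without renumbering and without additional fill-in. His convergence analysis assumes that the factors stay close to the exact Gauss factors, see (5.1) of [1]. His abstract describes the hypothesis more loosely, as the existence of a reasonably good incomplete factorization.

We ask how far this looser hypothesis can carry any improvement procedure. If some factorization on the given pattern makes (1.1) contract very fast, can a good one be computed? For positive definite $A$ and symmetric factorizations, the answer is given by the following table. It assumes P ≠ NP, and $\alpha$ is rational.

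| A factorization exists with contraction number | Best guarantee in polynomial time |
|---|---|
| $O((\log n)^{-\alpha})$, $\alpha\ge2$ | $O((\log n)^{-\alpha})$ |
| $C(\log n)^{-\alpha}$, $1<\alpha<2$, $C$ large | $\Theta((\log n)^{2-2\alpha})$ |
| $C/\log n$, $C=C(\delta)$ large | not below $1-\delta$ |

The last line says that a factorization with condition number $1+O(1/\log n)$ may exist, while none with condition number below a prescribed constant can be found. For independent $L$ and $U$, as in [1], we prove that the promise of any fixed contraction number $\delta$ does not suffice to reach $1-\delta$. These statements concern one factorization that contracts all errors. They do not concern the progress of a non-stationary iteration on one right-hand side.

GREENBAUM/RODRIGUE [3] computed optimal preconditioners of a given pattern numerically. Optimization of factors is a non-convex problem; see [4] for recent work on factored approximate inverses. The closest hardness result known to us is due to LE/RICCIETTI/GRIBONVAL [5]. They show that minimizing $\|A-XY^*\|_F$ over arbitrary prescribed supports is NP-hard to within an inverse polynomial additive error, and they ask whether some precision threshold makes that problem easy. Our objective is a different one. The supports are those of $A$ itself, the gap is nearly as large as possible, and the threshold is located up to constants.

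Several tools are borrowed. The logarithm in the perturbation theory of triangular factors is known from [6], [7]. We use the distance formula of ARVESON [8], the PCP theorem in the form of [9], and polynomial approximation of inverses as in [11]. The search for a scale at which a monotone energy stalls is modelled on quantitative homogenization [10].

Section 2 collects two estimates, and Section 3 gives the algorithm. The hard matrices are built in Section 4 and analyzed in Section 5.

All matrices are real, and $M^*$ is the transpose. We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. Running times count bit operations.

## 2. The Contraction Number

Let $A$ be symmetric positive definite. We number the unknowns backwards, so that elimination proceeds from the last to the first. Then $A=G^*G$ with $G$ lower triangular.

A lower triangular matrix $X$ is *admissible* if $X_{ij}=0$ whenever $A_{ij}=0$. An incomplete factorization is a product $X^*X'$ of nonsingular admissible matrices. It is *symmetric* if $X=X'$. The contraction number of (1.1) in the energy norm $|Gx|$ is

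$$\|I-B^{-1}\|,\qquad B=S^*T,\quad S=XG^{-1},\quad T=X'G^{-1}.\tag{2.1}$$

Let $\rho(A)$ be its infimum over all incomplete factorizations, and $\rho_s(A)$ its infimum over the symmetric ones.

In the symmetric case (2.1) is the spectral radius of the iteration matrix. After optimal scaling it equals $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $B$. In particular, for $w<1$,

$$\text{all singular values of }XG^{-1}\text{ in }[1-w,1+w]\quad\Longrightarrow\quad\rho_s(A)\le2w.\tag{2.2}$$

**Lemma 1** *Let the contraction number be at most $q<1$. Then*

$$x^*Bx\ge\tfrac12|x|^2,\qquad\|B-I\|\le\frac q{1-q},\qquad |S_{ii}T_{ii}-1|\le\frac q{1-q}.$$

*The rows of $X$ and $X'$ can be rescaled, leaving $X^*X'$ unchanged, so that all rows of $S$ and $T$ have norm at most $2/(1-q)$.*

**Proof.** The first two estimates follow from $|Bx-x|\le q|Bx|$. Let $S_i,T_i$ be the leading blocks of order $i$ and put $B_i=S_i^*T_i$. Then $B_i^{-1}$ is the leading block of $B^{-1}=T^{-1}(S^*)^{-1}$, so both estimates hold for $B_i$.

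The last diagonal element of $B_i$ is $S_{ii}T_{ii}$. This gives the third estimate and $S_{ii}T_{ii}\ge1/2$. Rescale so that $S_{ii}=T_{ii}\ge 2^{-1/2}$. The last row of $B_i$ is $S_{ii}$ times row $i$ of $T$, and $\|B_i\|\le1/(1-q)$. The last column gives the bound for $S$. ∎

The next lemma is a variant of the bounds in [6], [7].

**Lemma 2** *Let the contraction number be $\varepsilon<1$ and let $k=\lceil\log_2n\rceil$. Then $T_1=\operatorname{diag}(T)^{-1}T$ satisfies*

$$\|T_1-I\|\le(1-\varepsilon)^{-k}-1,$$

*and so does $S_1=\operatorname{diag}(S)^{-1}S$.*

**Proof.** The matrix $T_1^{-1}$ is the unit lower triangular Gauss factor $\mathcal L(C)$ of $C=B^{-1}$. Split $C$ into halves, with Schur complement $C'$. Then

$$\mathcal L(C)^{-1}=\begin{pmatrix}\mathcal L(C_{11})^{-1}&0\\0&\mathcal L(C')^{-1}\end{pmatrix}\begin{pmatrix}I&0\\-C_{21}C_{11}^{-1}&I\end{pmatrix}.$$

The last factor is within $\varepsilon/(1-\varepsilon)$ of $I$, and $\|I-C_{11}\|\le\varepsilon$.

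Given $x_2$, choose $x_1$ with $(Cx)_1=0$. Then

$$|x_1|^2+|x_2-C'x_2|^2\le\varepsilon^2(|x_1|^2+|x_2|^2),$$

so $\|I-C'\|\le\varepsilon$ as well. Induction on $k$ gives the claim. For $S_1$, transpose $C$. ∎

## 3. Improvement by Convex Minimization

**Theorem 3** *Given a rational positive definite $A$ of order $n\ge2$ and $\tau\in(0,1/2)$, one can compute a symmetric incomplete factorization with contraction number at most*

$$C\left(\rho(A)+\rho(A)^2\log^2n\right)+\tau.$$

*Here $C$ is absolute, and the time is polynomial in the length of $A$ and in $\log(1/\tau)$.*

**Proof.** Over admissible $X$, minimize the convex function

$$f(X)=\|Z+Z^*\|+\|Z\|^2,\qquad Z=XG^{-1}-I.\tag{3.1}$$

The ellipsoid method [12] does this to accuracy $\tau/2$, since $G$ can be approximated to any precision in polynomial time.

If the computed value is at most $1/2$, return $X^*X$. Here $\|B-I\|\le f(X)$, so the contraction number is at most $2f(X)$. Otherwise return a multiple of $I$ with contraction number below one.

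It remains to bound $\min f$. Take any factorization with contraction number $\varepsilon$. We may assume $k\varepsilon\le1/4$, since otherwise the assertion is trivial. By Lemma 2, $T_1-I$ and $S_1-I$ are $O(k\varepsilon)$. By Lemma 1, $S_1^*T_1=I+O(\varepsilon)$. Hence

$$(S_1-I)^*+(T_1-I)=O(\varepsilon+k^2\varepsilon^2).$$

The matrix $X=\frac12(S_1+T_1)G$ is admissible, and $f(X)=O(\varepsilon+k^2\varepsilon^2)$. ∎

**Remark.** The size of $Z$ in (3.1) is a scale-invariant form of the distance to the exact factor used in [1]. By Lemma 2, a good product has small $Z$ when $\varepsilon\log n$ is small. Beyond that point, $T$ can be close to an orthogonal matrix that is far from $I$. The following construction hides a satisfying assignment in this orthogonal matrix.

## 4. Construction of the Matrices

### 4.1 Prescribed row spaces

Let $b_1,\dots,b_p$ be the rows of a rational unit lower triangular matrix. For each $i$, let at most two linearly independent rational rows $v_{ij}$ be given, supported in positions less than $i$. Let $\mathcal T$ be the space of matrices whose $i$-th row lies in the span of $b_i$ and the $v_{ij}$.

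**Lemma 4** *For rational $\eta_0>0$ one can construct, in polynomial time, a matrix $A=G^*G$ of order $n$ with $p\le n=O(p^2)$. It has at most five non-zero elements per row and $p$ distinguished "main" indices, and it satisfies the following.*

*a) For admissible $X$, the main rows of $XG^{-1}$ are $[\hat T,\Theta]$, with the main columns listed first. Here $\hat T\in\mathcal T$ and $\|\Theta\|\le\eta_0\|\hat T\|$.*

*b) Every $\hat T\in\mathcal T$ arises from an admissible $X$ for which the other rows of $XG^{-1}$ are those of $I$.*

**Proof.** We first build a linear circuit with inputs $\xi_1,\dots,\xi_p$. Suppose that $\xi_1,\dots,\xi_{i-1}$ are available at gates. Compute

$$z_j=v_{ij}\xi\quad(j\ge1),\qquad z_0=\Big(b_i-e_i^*-\sum_jv_{ij}\Big)\xi.$$

The *main node* $x_i$ is defined by

$$x_i-z_0-\sum_{j\ge1}z_j=\xi_i,\tag{4.1}$$

so that $x_i=b_i\xi$. One further gate recovers $\xi_i$ as $x_i-(b_i-e_i^*)\xi$, and this is the only use of $x_i$.

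In total $O(p^2)$ gates suffice, each with at most two inputs, at most two outputs and non-zero coefficients. Insert a copying gate into every wire, and let the $z_j$ in (4.1) denote these copies. Now no two nodes occur together in more than one equation. Number the nodes in the order of computation.

The system $Gx=\xi$ consists of three kinds of equations:

- the equations (4.1);
- for each gate $g$, the equation $\eta^{-1}(x_g-\sum_hc_{gh}x_h)=\xi_g$;
- for each $i$, the equation $x_{i'}+x_i+z_0=\xi_{i'}$, with a new node $i'$ numbered at the end.

In $G^*G$, the last equation cancels the element that couples $x_i$ and $z_0$. Every other off-diagonal element comes from at most one equation, so it does not cancel.

Hence all non-main rows of $G$ are admissible, while main row $i$ of an admissible $X$ may use exactly $x_i$ and the $z_j$ with $j\ge1$. Counting neighbours gives at most four for each node.

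The rows of $G^{-1}$ belonging to $x_i$ and $z_j$ equal $b_i$ and $v_{ij}$ in the main columns. In the other columns they are $\eta$ times vectors that do not depend on $\eta$. By linear independence, $\Theta/\eta$ is a fixed linear function of $\hat T$ with coefficients of polynomial length. A sufficiently small $\eta$ of polynomial length gives a). Copying the non-main rows of $G$ into $X$ gives b). ∎

### 4.2 Constraints and rotations

By [9, Proposition 2.1.2], the following is NP-hard. Given a 3-CNF formula in which each variable occurs in five clauses, decide whether it is satisfiable or every assignment violates a fixed positive fraction of the clauses.

Replace each clause $x\vee y\vee z$ by three "exactly one literal is true" clauses on

$$(\neg x,a,b),\qquad(b,y,c),\qquad(c,d,\neg z),$$

with new variables $a,b,c,d$. These can be satisfied if and only if $x\vee y\vee z$ holds.

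Form the bipartite graph of clauses and variables. A variable has the labels $1$ (true) and $2$ (false). A clause has the labels $1,2,3$, which name its true literal. For an edge $e$ and an endpoint $w$, let $\pi_{e,w}(a)\in\{1,2\}$ be the value that label $a$ of $w$ gives to the variable of $e$.

Also attach to each vertex a *twin* with the same labels. On the twin edge both maps $\pi_{e,w}$ are the identity. A labelling satisfies $e=\{u,v\}$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$.

The resulting graph has a vertex set $V$ of size $m$ and degree at most six. For an absolute $\gamma>0$ it is NP-hard to distinguish the following cases.

- **Yes:** some labelling satisfies all edges.
- **No:** every labelling violates at least $\gamma m$ non-twin edges.

Let $\Lambda$ be the set of pairs (vertex, label). Orient each edge $e$, and let

$$Q(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}$$

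act on $\mathbb R^e$. For a matching $\mathcal M$ and $h\in\mathbb R^3$, define $\Phi(\mathcal M,h):\mathbb R^V\to\mathbb R^\Lambda$ by

$$(\Phi y)_{w,a}=\begin{cases}\big(Q(h_{\pi_{e,w}(a)})\,y|_e\big)_w&\text{if }w\in e\in\mathcal M,\\ y_w&\text{if $w$ is unmatched.}\end{cases}\tag{4.2}$$

Write $\Phi_0$ for the common value at $h=0$.

The block of an edge has at most six rows, all unit vectors. Two of them form a rotation, since each single edge can be satisfied. Therefore

$$|y|\le|\Phi y|\le3|y|,\qquad\|\Phi(\mathcal M,h)-\Phi(\mathcal M,h')\|\le3|h-h'|_\infty.\tag{4.3}$$

Selecting the rows of a satisfying labelling turns every $\Phi(\mathcal M,h)$ into an orthogonal matrix. The next lemma is a converse.

Given $Y\in\mathbb R^{V\times\Lambda}$, let $N_e(h)$ be the block of $Y\Phi(\{e\},h)$ with rows and columns in $e$. This block is the same for any matching that contains $e$. Call $e$ *singular* if $N_e(h)$ is singular for some $h$, and *regular* otherwise.

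**Lemma 5** *In the No case, every $Y$ with $Y\Phi_0=I$ has at least $\gamma m/5$ singular edges.*

**Proof.** We have $N_e(h)=\sum_{c=1}^3N_cQ(h_c)$, where

$$(N_c)_{w'w}=\sum_{a:\ \pi_{e,w}(a)=c}Y_{w',(w,a)},\qquad\sum_cN_c=I.$$

Let $e$ be regular. For a unit vector $x\in\mathbb R^2$, the three vectors $N_c^*x$ cannot be rotated to have sum zero. So one of them is longer than the other two together. By connectedness of the circle, its index $c(e)$ does not depend on $x$.

Let $J\subseteq\{1,2,3\}$ contain $c(e)$, and put $N_J=\sum_{c\in J}N_c$. The triangle inequality gives $|N_J^*x|>|x-N_J^*x|$, that is, $x^*N_Jx>1/2$.

Define a signed measure of total mass one by $\mu_w(a)=Y_{w,(w,a)}$. Taking $x=e_w$, and passing to complements for the converse, we obtain

$$\mu_w(\pi_{e,w}^{-1}J)>\tfrac12\iff c(e)\in J\qquad(w\in e).\tag{4.4}$$

If the twin edge $e'$ at $w$ is regular, give $w$ the label $a_w=c(e')$. By (4.4) this is a label of $w$, and a set of labels has $\mu_w$-mass above $1/2$ exactly when it contains $a_w$. Label the remaining vertices arbitrarily.

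Suppose that $e=\{u,v\}$ and the twin edges at $u$ and $v$ are all regular. Then (4.4) with $J=\{c(e)\}$ gives

$$\pi_{e,u}(a_u)=c(e)=\pi_{e,v}(a_v).$$

Thus each singular edge accounts for at most five violated non-twin edges. ∎

### 4.3 Spreading the rotations over scales

A *path* is a sequence $\Phi_0,\Phi_1,\dots,\Phi_d$ of matrices (4.2), starting at $h=0$, with $\|\Phi_j-\Phi_{j-1}\|\le\lambda$.

A *cell of level $\ell$* is a dyadic subinterval $\omega$ of $\{1,\dots,2^d\}$ of length $2^\ell$. Let $E_j$ average a function over the cells of level $j$. On functions $\omega\to\mathbb R^V$ define

$$F_\omega=\sum_{j<\ell}(E_j-E_{j+1})\otimes\Phi_j+E_\ell\otimes\Phi_\ell=I\otimes\Phi_0+\sum_{j=1}^\ell E_j\otimes(\Phi_j-\Phi_{j-1}).\tag{4.5}$$

Write $F$ for the operator on the whole interval. The first form shows that $\|F_\omega\|\le3$. The second form shows that $F$ is almost triangular.

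**Lemma 6** *In time polynomial in $m$, $2^d$ and $\log(1/\lambda)$, one can compute a rational block lower triangular matrix $\Psi$ with diagonal blocks $\Phi_0$ such that*

$$\|\Psi-F\|\le7\lambda,\qquad\|\Psi_\omega-F_\omega\|\le8\lambda.$$

*Here $\Psi_\omega$ is the principal block on an arbitrary cell $\omega$.*

**Proof.** Arveson's formula [8] states that the distance of a block matrix from the strictly block lower triangular matrices is the largest norm of its corners $\{(s,s'):s\le t\le s'\}$.

Block $(s,s')$ of $F-I\otimes\Phi_0$ has norm at most

$$\lambda\sum_{2^j\ge|s-s'|+1}2^{-j}\le\frac{2\lambda}{|s-s'|+1}.$$

The Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$ has norm at most $\pi$, so every corner has norm at most $2\pi\lambda$. Convex minimization [12] now yields $\Psi$.

The principal block of $F$ on $\omega$ differs from $F_\omega$ by at most $\lambda\sum_{j>\ell}2^{\ell-j}\le\lambda$. ∎

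A *selector* is a block diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_{2^d})$, where row $u$ of $D_t\in\mathbb R^{V\times\Lambda}$ is supported on the labels of $u$. Its entries $D_t(u,a)$ are arbitrary real numbers.

For rational $\beta$ with $7\lambda\le\beta\le1/8$, let $\mathcal T$ consist of the matrices

$$\hat T=\begin{pmatrix}D^0&0\\\beta D&D\Psi\end{pmatrix},\qquad D^0\text{ diagonal},\quad D\text{ a selector}.\tag{4.6}$$

The block $\beta D$ serves to bound the selector.

This space has the form required in Section 4.1. Row $(t,u)$ ranges over the span of the rows $(t,u,a)$ of $[\beta I,\Psi]$. Take the first of these as $b_i$, and the differences of the others from it as the $v_{ij}$.

Let $A$ be the matrix given by Lemma 4 with $\eta_0\le\beta$. We always take $d=\log_2m+O(1)$. Then $A$ is constructed in polynomial time and $\log n=\Theta(d)$.

In the Yes case, take $D^0=I$ and let every $D_t$ select a satisfying labelling. By (4.5), $DF$ is orthogonal. So $\hat T$ is within $2\beta$ of an orthogonal matrix, and the matrix $XG^{-1}$ of Lemma 4 b) is within $4\beta$ of one. By (2.2),

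$$\rho_s(A)\le8\beta\qquad\text{in the Yes case.}\tag{4.7}$$

## 5. Lower Bounds

In the No case the selector may vary with $t$, and it could try to pass different tests with different local averages. The main task is to exclude this.

Functions on a cell carry the mean square norm $\|\cdot\|$. Their mean is written $\langle\cdot\rangle$, and vectors are identified with constant functions. We put $T_\omega=DF_\omega$, with $D$ restricted to $\omega$.

### 5.1 The large gap

**Lemma 7** *For every $K\ge1$ there is an integer $Z$ with the following property. For each instance and each multiple $d$ of $Z$, one can construct a path with $\lambda=19Z/d$. In the No case, no selector then makes the singular values of all $T_\omega$ lie in $[1/K,K]$.*

**Proof.** *The path.* Put $M=7K^2$ and $\nu=1/(24M)$. Choose $s$ with $K^2(1-K^{-4})^s\le\nu$, and a multiple $k$ of four with $k\ge\pi M/\nu$.

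Partition the edges greedily into matchings in which distinct edges have distance at least $2s$. A *test* is a pair $(\mathcal M,h)$, where $\mathcal M$ is one of these matchings and $h\in\frac{2\pi}k\{0,\dots,k-1\}^3$. The degree is bounded, so after repeating tests we may assume that their number $P$ depends only on $K$.

A *loop* runs through all tests, each time moving the angles linearly from $0$ to $h$ and back. The path consists of $r+1$ loops, where $r>2160PM^6/\gamma$. It has $Z=2P(r+1)$ linear segments, and each takes $d/Z$ steps. By (4.3), $\lambda=19Z/d$ bounds the steps.

Assume that a selector as in the statement exists.

*Step 1: bounds on cells.* Let $\omega$ have a level $\ell$ at or beyond the end of the first loop. On a subcell $\omega'$ of level $j$ we have $D\Phi_jy=T_{\omega'}y$. Averaging over these subcells gives

$$\|D\Phi_jy\|\le K|y|\quad\text{on }\omega\qquad(j\le\ell).\tag{5.1}$$

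Apply this to a test that contains the twin edge $\{u,u'\}$ and has $h=\frac\pi2e_a$, and take $y=e_{u'}$. Component $u$ of $D_t\Phi_jy$ is then $\pm D_t(u,a)$, so $\langle D(u,a)^2\rangle\le K^2$. Consequently $\|Dg\|\le2K|g|$ for all constant $g\in\mathbb R^\Lambda$.

For such $g$ define

$$Y_\omega g=\langle T_\omega^{-1}Dg\rangle,\qquad R_\omega g=g-F_\omega T_\omega^{-1}Dg.$$

Then

$$\|Y_\omega\|\le2K^2,\quad\|R_\omega\|\le M,\quad Y_\omega\Phi_\ell=I,\quad R_\omega\Phi_\ell=0,\quad\langle R_\omega g\rangle=g-\Phi_\ell Y_\omega g.\tag{5.2}$$

*Step 2: a monotone energy.* Let $\mathcal S_\omega$ be the space of functions $w:\omega\to\mathbb R^\Lambda$ such that $Dw=0$ and $(E_j-E_{j+1})w$ takes its values in the range of $\Phi_j$ for all $j<\ell$. The second condition says that $w-\langle w\rangle$ lies in the range of $F_\omega$. Hence $R_\omega g\in\mathcal S_\omega$, and every $w\in\mathcal S_\omega$ equals $R_\omega\langle w\rangle$. With (5.2) this gives

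$$|\langle w\rangle|\le M\operatorname{dist}(\langle w\rangle,\operatorname{range}\Phi_\ell)\qquad(w\in\mathcal S_\omega).\tag{5.3}$$

Let $\Pi_\omega$ be the orthogonal projection onto $\mathcal S_\omega$. For $p\in\mathbb R^\Lambda$ put $\Gamma_\omega p=\langle\Pi_\omega p\rangle$. The matrix $\Gamma_\omega$ is symmetric with $p^*\Gamma_\omega p=\|\Pi_\omega p\|^2$, so $0\preceq\Gamma_\omega\preceq I$.

Restriction maps $\mathcal S_\omega$ into $\mathcal S_{\omega'}$ for each subcell $\omega'$. Averaging over the subcells of a fixed level therefore gives $\operatorname{avg}\Gamma_{\omega'}\succeq\Gamma_\omega$. The trace of a product of two positive semidefinite matrices is non-negative, and so

$$\operatorname{avg}\|\Gamma_{\omega'}-\Gamma_\omega\|_F^2\le\operatorname{avg}\|\Gamma_{\omega'}\|_F^2-\|\Gamma_\omega\|_F^2.\tag{5.4}$$

Thus the mean $a_\ell$ of $\|\Gamma_\omega\|_F^2$ over the cells of level $\ell$ is non-increasing in $\ell$. It lies in $[0,3m]$.

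*Step 3: a failed test.* Let $\ell$ be the end of a loop other than the first, so that $\Phi_\ell=\Phi_0$. Fix a cell $\omega$ of this level.

By Lemma 5, $Y_\omega$ has at least $\gamma m/5$ singular edges. Round their angles to the grid, modulo $2\pi$, and use (4.3) and (5.2). This yields one test $(\mathcal M,h)$, a set $\mathcal B\subseteq\mathcal M$ with $|\mathcal B|\ge\gamma m/(5P)$, and unit vectors $y_e$ supported on $e$ such that

$$|N_e(h)y_e|\le\nu\qquad(e\in\mathcal B).$$

Let $j$ be the level at which the present loop reaches this test. Fix $e\in\mathcal B$ and put $z=Y_\omega\Phi_jy_e$.

The operator $T_\omega$ couples only equal or adjacent vertices. Hence

$$K^{-2}\sum_{i<s}(I-K^{-2}T_\omega^*T_\omega)^iT_\omega^*$$

couples only vertices at distance less than $2s$. It differs from $T_\omega^{-1}$ by at most $K(1-K^{-4})^s$.

The function $D\Phi_jy_e$ is supported on the vertices of $e$, and by (5.1) its norm is at most $K$. So the part of $z$ on the other edges of $\mathcal M$ has norm at most $\nu$. Write $z=z'+z''$, with $z'$ on the matched vertices and $z''$ on the unmatched ones. Then $|z'|\le2\nu$ and $\Phi_0z''=\Phi_jz''$.

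By (5.2), the mean of $w=R_\omega\Phi_jy_e$ is

$$g=\Phi_j(y_e-z'')-\Phi_0z'.$$

Since $y_e$ and $z''$ are orthogonal, (4.3) gives

$$|g|\ge1-6\nu,\qquad\operatorname{dist}(g,\operatorname{range}\Phi_j)\le6\nu.\tag{5.5}$$

*Step 4: loss of energy.* Let $W=R_\omega^*R_\omega\Phi_j$, with the adjoint taken in the mean square inner product. Then $\|W\|\le3M^2$. For $p=Wy_e$ and any $w'\in\mathcal S_\omega$,

$$p^*\langle w'\rangle=(w,R_\omega\langle w'\rangle)=(w,w').$$

Therefore $\Pi_\omega p=w$ and $\Gamma_\omega p=g$.

For a subcell $\omega'$ of level $j$, put $g'=\Gamma_{\omega'}p$. Apply (5.3) on $\omega'$ together with (5.5):

$$1-6\nu\le|g-g'|+|g'|\le(M+1)|g-g'|+6M\nu.$$

Hence $|(\Gamma_{\omega'}-\Gamma_\omega)Wy_e|\ge1/(4M)$. The vectors $y_e$ are orthonormal, so summation over $\mathcal B$ gives

$$\|\Gamma_{\omega'}-\Gamma_\omega\|_F^2\ge\frac{|\mathcal B|}{144M^6}\ge\frac{\gamma m}{720PM^6}.$$

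Insert this in (5.4). By (5.4) again, passing from level $j$ to the level at which the loop starts can only increase the average of $\|\Gamma_{\omega'}\|_F^2$. Averaging over $\omega$, we see that each of the last $r$ loops lowers $a_\ell$ by at least $\gamma m/(720PM^6)$. The total exceeds $3m$, a contradiction. ∎

**Theorem 8** *For every $\delta\in(0,1/2)$ there is a constant $C$ such that both of the following problems are NP-hard for rational positive definite matrices with at most five non-zero elements per row.*

*a) Distinguish $\rho_s(A)\le C/\log n$ from $\rho_s(A)\ge1-\delta$.*

*b) Distinguish $\rho_s(A)\le\delta$ from $\rho(A)\ge1-\delta$.*

**Proof.** We may take $\delta$ rational. Put $K_1=80/\delta^2$ and use the path of Lemma 7 with $K=16K_1$. Let $d$ be the least multiple of $Z$ for which $d\ge\log_2m$ and $128K_1^2\lambda\le\delta/8$. Choose

$$\beta=128K_1^2\lambda\ \text{ in a)},\qquad\beta=\delta/8\ \text{ in b)},\qquad\eta_0=\min\{\beta,1/(8K_1^2)\}.$$

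The Yes case follows from (4.7).

In the No case, suppose that a factorization, symmetric in a), has contraction number below $1-\delta$. Let $\hat S,\hat T\in\mathcal T$ be the main blocks of $S$ and $T$. We claim that both have norm at most $K_1$.

In a) this follows from $\|T\|^2=\|B\|\le1/\delta$. In b), rescale by Lemma 1, so that all rows have norm at most $2/\delta$. The rows of a selector have disjoint supports, so (4.6) gives $\|D^0\|\le2/\delta$ and $\|D\|\le2/(\delta\beta)$. Since $\|[\beta I,\Psi]\|\le4$, we get $\|\hat T\|\le10/(\delta\beta)=K_1$. The same argument applies to $\hat S$.

Let $y$ be supported on the main indices and put $x=T^{-1}y$. Lemmas 1 and 4 give

$$\tfrac12|x|^2\le(Sx)^*y\le2K_1|x||y|,$$

so $|x|\le4K_1|y|$. Therefore

$$|y|^2=y^*Tx\le\big(|\hat T^*y|+\eta_0K_1|y|\big)\,4K_1|y|.$$

It follows that all singular values of $\hat T$ lie in $[1/(8K_1),K_1]$.

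Since $\hat T$ is triangular, the same bounds hold for its principal blocks $D\Psi_\omega$. Also $\|D\|\le K_1/\beta$ by (4.6). Lemma 6 then gives

$$\|T_\omega-D\Psi_\omega\|\le8\lambda K_1/\beta\le1/(16K_1).$$

So the singular values of every $T_\omega$ lie in $[1/K,K]$, contrary to Lemma 7. ∎

### 5.2 The small gap

**Theorem 9** *For every rational $\alpha\in(1,2)$ there are $C,c'>0$ such that it is NP-hard to distinguish*

$$\rho_s(A)\le C(\log n)^{-\alpha}\qquad\text{from}\qquad\rho_s(A)\ge c'(\log n)^{2-2\alpha}$$

*for rational positive definite matrices with at most five non-zero elements per row.*

**Proof.** Let $d$ be the least multiple of 20 that exceeds both $\log_2m$ and a large constant. Choose a rational $\vartheta\in[d^{1-\alpha},2d^{1-\alpha}]$.

The non-twin edges form a bipartite graph of degree at most five. Split them into matchings $\mathcal M_1,\dots,\mathcal M_5$. Let $g_k$ be the tent function of height one on the $k$-th fifth of $[0,d]$. On that fifth put

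$$\Phi_j=\Phi\big(\mathcal M_k,(\varphi,-\varphi,0)\big),\qquad\sin\varphi=\vartheta g_k(j).$$

We may take $\lambda=60\vartheta/d$ and $\beta=7\lambda$. Put $\eta_0=\min\{\beta,c\vartheta^2\}$, with a small absolute constant $c$ to be fixed below. The Yes case follows from (4.7).

In the No case, suppose that a symmetric factorization has contraction number at most $\delta=c\vartheta^2$. All implied constants below are absolute.

The singular values of $\hat T$ are $1+O(\delta)$, and hence so are the moduli of its diagonal elements. Rescale the rows to make the diagonal equal to one. Then $D^0=I$ and $\sum_aD_t(u,a)=1$.

The off-diagonal block of $\hat T\hat T^*$ gives $\beta\|D\|=O(\delta)$. By Lemma 6, $\|D(\Psi-F)\|=O(\delta)$. So the matrix $\bar T=DF$ satisfies

$$\bar T^*\bar T=I+O(\delta).\tag{5.6}$$

Put $H_k=\sum_{j<d}g_k(j)(E_j-E_{j+1})$. These matrices satisfy $0\preceq H_k\preceq I$ and have mutually orthogonal ranges. For an edge $e=(u,v)\in\mathcal M_k$ and $w\in e$, let $f_{e,w}$ be the diagonal matrix with entries

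$$f_{e,w}(t)=\sum_{\pi_{e,w}(a)=1}D_t(w,a)-\sum_{\pi_{e,w}(a)=2}D_t(w,a).$$

The blocks of $\bar T$ with respect to $V$ are

$$\bar T_{uv}=\vartheta f_{e,u}H_k,\qquad\bar T_{vu}=-\vartheta f_{e,v}H_k,\qquad\bar T_{ww}=\Big(I-\vartheta^2\sum_{k:\ \mathcal M_k\text{ covers }w}H_k^2\Big)^{1/2}.$$

Compress the diagonal blocks of (5.6) to the range of $H_k$. This gives

$$\|H_k(f_{e,w}^2-I)H_k\|=O(c),\qquad\text{hence}\qquad\|f_{e,w}H_k\|=O(1).\tag{5.7}$$

The graph has no triangles, so block $(u,v)$ of (5.6) gives

$$\|f_{e,u}H_k-H_kf_{e,v}\|=O(\vartheta).\tag{5.8}$$

Let $\ell$ be the peak of $g_k$, and let $\psi$ be a function with values $\pm1$ in the range of $E_\ell-E_{\ell+1}$. Then $H_k\psi=\psi$. Apply (5.8) and its transpose to $\psi$. Subtracting the results yields

$$(I+H_k)(f_{e,u}-f_{e,v})\psi=O(\vartheta).$$

Thus $f_{e,u}-f_{e,v}$ is $O(\vartheta)$ in mean square. For $f=f_{e,u}$ it follows that $(I-H_k)f\psi=O(\vartheta)$.

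Let $j=\ell-d/20$, so that $g_k(j)=1/2$ and $g_k\le1/2$ on the lower levels. Since $\psi$ is constant on the cells of level $j+1$, the function $\bar f=E_{j+1}f$ satisfies $\|f-\bar f\|=O(\vartheta)$.

Test (5.7) with the Haar function of each cell of level $j+1$. This shows that $E_{j+1}f^2=1+O(c)$ everywhere. Now use

$$\bar f^2=E_{j+1}f^2-E_{j+1}(f-\bar f)^2.$$

We conclude that the mean over $t$ of

$$\big||f_{e,u}(t)|-1\big|+|f_{e,u}(t)-f_{e,v}(t)|\tag{5.9}$$

is $O(c+\vartheta)$. So there is a $t$ at which (5.9) is below $1/4$ on all but $O((c+\vartheta)m)$ edges. Call these edges good.

Give each variable $v$ the value determined by the sign of $D_t(v,1)-D_t(v,2)$. At a clause $u$, multiply the three numbers $f_{e,u}(t)$ by the signs of the corresponding literals. They then sum to $-1$, because this holds for each label and $\sum_aD_t(u,a)=1$.

If all three edges are good, each of these numbers is within $1/4$ of the truth value $\pm1$ of its literal. Hence exactly one literal is true, and the clause has a label satisfying its three edges.

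We obtain a labelling that violates $O((c+\vartheta)m)$ non-twin edges. For small $c$ and large $d$ this contradicts the No case. ∎

The contraction number of a rational factorization can be compared with a rational bound in polynomial time. So, unless P = NP, Theorems 8 and 9 also exclude algorithms that find the factorizations. Together with Theorem 3, they prove the table in Section 1.

**Remark.** Theorems 8 and 9 remain true if admissibility refers to the pattern of ILU($k$), for any fixed level $k$. An element has level at most $k$ exactly when its two indices are joined by a path of at most $k+1$ edges through nodes eliminated before both [13].

In Lemma 4, insert $k+1$ copies into the wire leaving $x_i$. Replace $i'$ by nodes $i_1,\dots,i_{k+1}$, with $i_0=i$ and the equations

$$x_{i_j}+x_{i_{j-1}}-(-1)^jz_0=\xi_{i_j}.$$

Each of these equations cancels the coupling of $z_0$ with the preceding node. The element $(i_j,z_0)$ then has level at most $k+1-j$, so the non-main rows of $G$ remain admissible. A fill path from $x_i$ to a new node of lower number needs at least $k+2$ edges, so the main rows gain nothing. Thus Lemma 4 holds unchanged, and it is the only place where the pattern enters.

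## 6. Conclusion

The existence of an accurate incomplete factorization can replace closeness to the exact factors only when the accuracy is of order $1/\log n$ or better. In that range a convex program finds a convergent factorization. For symmetric factorizations its guarantee has the best possible order at the scales covered by Theorem 9. Once the promised contraction number is a large multiple of $1/\log n$, no polynomial procedure can guarantee a symmetric factorization with a prescribed constant rate, unless P = NP.

Two restrictions should be noted. For independent factors we have proved hardness for every fixed promised contraction number, but not down to $C/\log n$. Also, the hard matrices are artificial and may be very ill-conditioned. Whether the same threshold occurs for M-matrices or for discretized differential operators remains open.
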